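# Which Power-Law Stepsizes Make Planar Normalized Gradient Descent Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent (NGD) needs slowly decaying stepsizes to move toward flat minima, while the general guarantees for convergence of its iterates need square-summable ones. We determine exactly which schedules $\alpha_k=c(k+1)^{-p}$, $0<p\le1$, guarantee convergence for real-analytic objectives in the plane. The admissible exponents do not form an interval: every bounded trajectory of every such objective converges **if and only if $p>1/5$ and $p\ne1/4$**. For each remaining exponent, we construct a coercive real-analytic semialgebraic objective on which a set of initial points of positive measure circles a closed curve of global minimizers forever. For arbitrary vanishing nonsummable schedules, we show that a bounded trajectory can fail to converge only along a nonsingular curve of minimizers with constant sharpness. It follows that cube-summable stepsizes suffice, and the exponent three is optimal.

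## 1 Introduction

Normalized gradient descent minimizes a smooth function $f$ by the iteration

$$x_{k+1}=x_k-\alpha_k\frac{\nabla f(x_k)}{\|\nabla f(x_k)\|},\tag{1}$$

with $x_{k+1}=x_k$ when $\nabla f(x_k)=0$. Near a curve of minimizers, the iterates jump from side to side and drift slowly along the curve. The objective is not monotone, so the convergence theory of descent methods for analytic functions (Absil et al., 2005) does not apply.

The drift is one reason to use NGD. Arora et al. (2022) show that a perturbed constant-step version follows a flow that reduces sharpness. Josz (2026) proves convergence to flat minima with diminishing stepsizes when a suitable Lyapunov function is available. The drift is of order at most $\alpha_k^2$ per step, so it persists only if $\sum_k\alpha_k^2=\infty$.

General convergence theorems cover the opposite regime. For the unnormalized subgradient method, Lai & Song (2026) and Chzhen & Schechtman (2026) treat steps of order $1/k$. The closest work is Anonymous (2026), which studies bounded NGD trajectories of locally Lipschitz functions definable in a polynomially bounded o-minimal structure. For

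$$\alpha_k=c(k+1)^{-p},\qquad c>0,\quad 0<p\le1,\tag{2}$$

its Theorems 2.3–2.5 give convergence in every dimension for $p=1$, convergence in the plane for $p>1/2$, and analytic counterexamples in $\mathbb R^3$ for $1/2<p<1$. Those counterexamples use two directions normal to a critical circle. Known examples in which stochastic gradient descent cycles along minimizers use noise and several normal directions (Damian et al., 2021; Li et al., 2022).

A planar curve has only one normal direction. We ask whether this prevents circulation for analytic objectives, however slowly the stepsizes decay.

**Our contributions.** We classify all the schedules (2). Planar convergence holds for $p\in(1/5,1/4)\cup(1/4,1]$ (Theorem 2.1), a set that includes the standard choice $p=1/2$. It fails for every other exponent, even for objectives that grow quadratically away from their minimizers (Theorem 2.2). Thus faster decay can destroy the guarantee: $p=0.24$ and $p=0.26$ are both safe, and $p=0.25$ is not. For general schedules, we identify the only geometry that permits nonconvergence and weaken square summability to cube summability (Theorem 2.3).

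The motion across the curve is a perturbation of $r_{k+1}=r_k-\alpha_k\operatorname{sgn}r_k$. Bettin et al. (2020) analyze this scalar recursion and relate its signs to the Thue–Morse sequence. Our Lemma B.3 is a nonlinear version of the first dichotomy in their Theorem 1.1. The gap in the set of exponents comes from the coupling between this recursion and the motion along the curve.

## 2 Setup and main results

**Notation.** We write $\Omega$ for the set of accumulation points of $(x_k)$. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

**Theorem 2.1 (Convergence).** *Let $f:\mathbb R^2\to\mathbb R$ be real-analytic, $c>0$, and $p\in(1/5,1/4)\cup(1/4,1]$. Every bounded trajectory of (1) with stepsizes (2) converges to a critical point of $f$.*

**Theorem 2.2 (Nonconvergence).** *Let $c>0$ and $p\in(0,1/5]\cup\{1/4\}$. There is a coercive real-analytic semialgebraic function $f:\mathbb R^2\to[0,\infty)$ with the following properties.*

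1. *The zero set of $f$ is an analytic Jordan curve $\Gamma$, on which $\nabla^2f$ has rank one.*
2. *For all $x_0$ in a set of positive Lebesgue measure, the trajectory of (1) with stepsizes (2) is bounded and satisfies $\Omega=\Gamma$.*

Both proofs concern the following geometry. A *uniform valley* of $f$ is a connected embedded analytic curve $\Gamma$, closed as a subset of $\mathbb R^2$, near which

$$f=\ell+A\,g^m,\qquad\text{with } g=0\text{ and }\|\nabla g\|=1\text{ on }\Gamma.$$

Here $\ell\in\mathbb R$ and $A>0$ are constants, $m\ge2$ is even, and $g$ is analytic. For $m=2$, this is a curve of local minimizers along which the nonzero Hessian eigenvalue is constant.

**Theorem 2.3 (General schedules).** *Let $f:\mathbb R^2\to\mathbb R$ be real-analytic, and let $(x_k)$ be a bounded trajectory of (1) with $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.*

1. *Either $(x_k)$ converges to a critical point, or $\Omega$ is contained in a uniform valley.*
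2. *If $\sum_k\alpha_k^3<\infty$, then $(x_k)$ converges to a critical point.*

**Remark 2.4.** The polynomial $(v+uv^2)^2$ has a bounded nonconvergent trajectory with $\alpha_k\asymp(k+1)^{-1/3}$ (Appendix D.4). Hence the exponent three cannot be increased. Moreover, Theorem 2.1 does not extend to stepsizes that are merely comparable to (2).

Table 1: Bounded trajectories of planar analytic objectives under (2).

| Exponent | Result | Proof |
|---|---|---|
| $1/2<p\le1$ | All converge | Anonymous (2026); also Appendix C |
| $1/4<p\le1/2$ | All converge | Appendix C |
| $p=1/4$ | Counterexample | Appendix D.2 |
| $1/5<p<1/4$ | All converge | Appendix C |
| $1/6<p\le1/5$ | Counterexample | Appendix D.3 |
| $0<p\le1/6$ | Counterexample | Appendix D.2 |

The next two sections explain the mechanisms. Appendices A–D contain the complete proofs.

## 3 Point convergence of bounded trajectories

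Where the sharpness varies along a curve of minimizers, late iterates can pass in only one direction. This confines a nonconvergent trajectory to a uniform valley. Let $\theta$ be arclength on the valley, $\kappa(\theta)$ its curvature, and $r$ the signed distance to it. Then

$$g=r+b(\theta)r^2+\big(b(\theta)^2+h(\theta)\big)r^3+O(r^4)\tag{3}$$

for analytic functions $b$ and $h$.

For $p>1/6$, there are two kinds of tails. In an *alternating* tail, every step crosses the valley. In a *pinned* tail, every second iterate is at distance $o(\alpha_k)$ from the valley, and the trajectory makes two-step excursions to either side. After a small correction of $\theta$, a pinned tail advances in each excursion by

$$\alpha_k^4\big[\mu_k(\kappa b'-h')+\nu_kh'\big],\tag{4}$$

up to summable errors. The bounded weights $\mu_k,\nu_k$ compare two reasons why an excursion fails to return to its starting level. The second step is shorter than the first by a relative amount of order $1/k$. It is also tilted, which costs a relative amount of order $\alpha_k^4b'^2$.

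For $p>1/4$, the drift (4) is summable. For $p<1/4$, the tilt dominates wherever $b'\ne0$, and there $\mu_k\to0$ and $\nu_k\to1$. The drift becomes $\alpha_k^4h'$, which is a gradient and cannot sustain circulation.

If $h$ is constant, only $\alpha_k^4\mu_k\kappa b'$ remains. Circulation then requires $\kappa b'$ to have one sign, so it vanishes to second order at an extremum of $b$. For $p>1/5$, late iterates cannot pass such a point. Alternating tails require a separate Lyapunov function, constructed in Appendix C.2.

## 4 Bounded nonconvergent trajectories

At $p=1/4$, the two losses above have the same order, while $\sum_k\alpha_k^4=\infty$. If $b'$ is small, then $\mu_k\approx1$ and $\nu_k\approx0$, and the drift is about $\alpha_k^4(\kappa b'-h')$. On a Jordan curve other than a circle, $b$ and $h$ can be chosen to make this positive everywhere.

The same construction works with $br^2$ replaced by $br^j$ for any even $j$. The drift must be nonsummable, and the tilt must not dominate. These two requirements give $1/(2j)\le p\le1/(j+2)$, and

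$$\bigcup_{j=2,4,6,\dots}\Big[\frac1{2j},\frac1{j+2}\Big]=\Big\{\frac14\Big\}\cup\Big(0,\frac16\Big].\tag{5}$$

For $1/6<p\le1/5$, we take $h=0$ on a nonconvex curve and place the extrema of $b$ at its inflection points, so that $\kappa b'\ge0$. At a small distance $e$ from an inflection point, the speed is of order $\alpha_k^4e^2+M\alpha_k^6$, where $M$ scales a fifth-order coefficient of $g$. This is at least $2\sqrt M\alpha_k^5e$. For large $M$, it carries the trajectory through the inflection point when $\alpha_k^5\gtrsim1/k$.

## 5 Conclusion and limitations

For planar analytic objectives, the exponents in $(0,1]$ that guarantee convergence of bounded NGD trajectories are exactly $(1/5,1/4)\cup(1/4,1]$. This is a worst-case statement. An objective without a uniform valley admits every positive vanishing nonsummable schedule.

The objectives in Theorem 2.2 depend on $p$ and $c$, and our construction does not produce polynomials. We do not determine the admissible exponents for planar polynomials or in higher dimensions.

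## A Reduction to a uniform valley

We use a standard observation about level crossings.

**Lemma A.1.** *Let $(z_k)$ be bounded with $\|z_{k+1}-z_k\|\to0$, let $V$ be continuous on a closed set containing the sequence, and let $\lambda\in\mathbb R$. Suppose that each accumulation point $z$ with $V(z)=\lambda$ has a neighborhood $U$ such that $V(z_{k+1})\le V(z_k)$ whenever $k$ is large and $z_k\in U$. Then $\lambda\notin(\liminf V(z_k),\limsup V(z_k))$.*

*Proof.* Otherwise $V(z_k)\le\lambda<V(z_{k+1})$ for infinitely many $k$. These $z_k$ accumulate at a point of level $\lambda$, which contradicts the hypothesis. □

*Proof of Theorem 2.3(1).* A limit of $(x_k)$ must be critical. Otherwise the step directions would converge to a unit vector, and $\sum_k\alpha_k=\infty$ would make the trajectory unbounded.

Assume that $(x_k)$ does not converge. Then $f$ is nonconstant and no iterate is critical. Since the steps vanish, $\Omega$ is compact and connected. It has more than one point, so it is uncountable.

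**Step 1: the values converge.** Near a noncritical point, small NGD steps decrease $f$. Lemma A.1 therefore applies to $V=f$ at every regular value. These values are dense by Sard's theorem, so $f(x_k)$ converges. We normalize its limit to zero, so that $\Omega\subseteq Z:=f^{-1}(0)$.

**Step 2: the sharpness function.** Call $z\in Z$ *regular* if $f=\pm g^m$ near $z$, with $m\ge1$, $g$ analytic and $\nabla g(z)\ne0$. Call it *singular* otherwise. The regular points form an analytic one-dimensional manifold that is open in $Z$. At these points define

$$\Lambda(z)=\|\nabla g(z)\|=\big(\|D^mf(z)\|/m!\big)^{1/m},$$

and set $\Lambda=0$ at singular points.

Let $f$ vanish to order exactly $m$ at $z$, and choose $v$ with $\partial_v^mf(z)\ne0$. Near $z$, the set $\{\partial_v^{m-1}f=0\}$ is an analytic arc containing all points where $f$ vanishes to order at least $m$. If the whole arc consists of such points, then $f$ is $(\partial_v^{m-1}f)^m$ times an analytic function that is nonzero at $z$, so $z$ is regular. Otherwise, the identity theorem on the arc shows that $z$ is isolated among the points of order at least $m$.

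Thus the singular points of each order form a discrete set, and there are countably many singular points in all. Moreover, the other points of $Z$ near a singular point $z$ have orders $m'<m$, and $D^{m'}f(z)=0$ for each such $m'$. Hence $\Lambda$ is continuous on $Z$.

**Step 3: regular accumulation points are local minimizers.** Let $z\in\Omega$ be regular, and put $N=\nabla g/\|\nabla g\|$. If $m$ is odd, we may write $f=g^m$, and every late step near $z$ decreases $g$ by at least $\Lambda(z)\alpha_k/2$. If $m$ is even and $f=-g^m$, every such step increases $|g|$ by at least that amount.

In either case, choose $\rho>0$ so that this holds within distance $3\rho$ of $z$. Start from a late iterate within distance $\rho$ of $z$, and stop when the steps first sum to at least $\rho$. Then $g$ has changed by at least $\Lambda(z)\rho/2$, which contradicts $f(x_k)\to0$. Hence $f=g^m$ near $z$, with $m$ even.

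**Step 4: $\Lambda$ is constant on $\Omega$.** As in Josz (2026), we use a conserved quantity of the gradient flow as a Lyapunov function for the discrete steps. Let $z$ be a regular point with unit tangent $t$ and arclength derivative $\Lambda'(z)\ne0$. Let $V_z$ be the analytic function near $z$ that equals $\Lambda$ on $Z$ and is constant along the integral curves of $N$.

Differentiating $DV_z[N]=0$ along $N$ gives $D^2V_z[N,N]=-DV_z[(DN)N]$. The vector $(DN)N$ is the component of $\nabla\log\|\nabla g\|$ orthogonal to $N$, which equals $(\Lambda'/\Lambda)t$ at $z$. Therefore

$$D^2V_z(z)[N,N]=-\Lambda'(z)^2/\Lambda(z)<0.$$

By Taylor's formula, $V_z(x\pm\alpha N(x))<V_z(x)$ for all $x$ near $z$ and all small $\alpha>0$.

Suppose that $\Lambda$ is nonconstant on $\Omega$. By Sard's theorem, choose $\lambda\in(\min_\Omega\Lambda,\max_\Omega\Lambda)$ such that $\Lambda'\ne0$ at every regular point of level $\lambda$. Since $\lambda>0$, the compact set $\Omega\cap\{\Lambda=\lambda\}$ consists of finitely many regular points. Tietze's theorem gives a continuous $V$ on $\mathbb R^2$ that equals $\Lambda$ on $Z$ and equals $V_z$ near each of these points $z$. This contradicts Lemma A.1.

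**Step 5: conclusion.** The uncountable set $\Omega$ contains a regular point, so the constant value of $\Lambda$ on $\Omega$ is positive. Hence $\Omega$ lies in one component $\Gamma$ of the regular set and contains an arc of it. By analyticity, $\Lambda$ is constant on $\Gamma$. By continuity of $\Lambda$, the closure of $\Gamma$ contains no singular point, so $\Gamma$ is closed.

The even order $m$ and the sign of $f$ are constant along $\Gamma$. If $r$ is the signed distance to $\Gamma$, the analytic function $\operatorname{sgn}(r)f^{1/m}/\Lambda$ shows that $\Gamma$ is a uniform valley. □

## B Dynamics near a uniform valley

### B.1 Coordinates and one-step estimates

Let $\gamma:\mathbb R\to\Gamma$ be an arclength parametrization of a uniform valley, periodic if $\Gamma$ is compact. Put $t=\gamma'$ and $n=\nabla g\circ\gamma$, and define $\kappa$ by $n'=\kappa t$. Write nearby points as $x=\gamma(\theta)+rn(\theta)$. With $N=\nabla g/\|\nabla g\|$, the iteration becomes

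$$x_{k+1}=x_k-\alpha_k\operatorname{sgn}(r_k)N(x_k).$$

We lift $\theta_k$ to $\mathbb R$ continuously along the steps. All estimates are uniform for $\gamma(\theta)$ in a compact subset of $\Gamma$.

Define the analytic functions

$$T(\theta,r)=\langle N,t\rangle,\qquad S(\theta,r)=(1+\kappa r)T(\theta,r).$$

Since $\nabla g=g_rn+(1+\kappa r)^{-1}g_\theta t$ and $g_\theta=O(r^2)$,

$$S=\frac{g_\theta}{\|\nabla g\|}=\frac{g_\theta}{g_r}\big(1+O(r^4)\big).\tag{6}$$

For even $j\ge2$, we say that $g$ has *type $j$* if there are analytic functions $b,h$ on $\Gamma$ such that

$$S=b'r^j+h'r^{j+1}+O(r^{j+2}).\tag{7}$$

In this case $T=b'r^j+(h'-\kappa b')r^{j+1}+O(r^{j+2})$. By (3) and (6), every $g$ has type 2. For $j\ge4$, a function $g=r+br^j+hr^{j+1}+O(r^{j+2})$ has type $j$.

**Lemma B.1.** *For small $r$ and $a$, the point $x+aN(x)$ has coordinates*

$$\theta^+=\theta+\frac{aT}{1+\kappa(r+a)}+O(a^2T^2),\tag{8}$$

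$$r^+=r+a-\frac{aT^2}2+\frac{\kappa a^2T^2}{2(1+\kappa(r+a))}+O\big(|a|T^4+|aT|^3\big),\tag{9}$$

*where $T=T(\theta,r)$ and $\kappa$ is evaluated at $\theta$.*

*Proof.* The point equals $\gamma+\rho n+aTt$, where $\rho=r+a\sqrt{1-T^2}$. At $\gamma+\rho n$, we have $\nabla\theta=t/(1+\kappa\rho)$, $\nabla r=n$ and $\nabla^2r[t,t]=\kappa/(1+\kappa\rho)$. Expand the two coordinates in the displacement $aTt$, and then expand $\rho$. □

Consider a bounded trajectory with $0\ne r_k\to0$, and put $\beta_k=\operatorname{sgn}(r_k)(r_k-r_{k+1})$. Lemma B.1 gives

$$\beta_k=\alpha_k\Big(1-\big(\tfrac12+o(1)\big)T(\theta_k,r_k)^2\Big),\qquad|\theta_{k+1}-\theta_k|\lesssim\alpha_kr_k^2.\tag{10}$$

*Proof of Theorem 2.3(2).* By part 1, a nonconvergent trajectory satisfies (10) near some uniform valley. For large $k$, we have $|r_{k+1}|\le|r_k|-\alpha_k/2$ if $|r_k|\ge\alpha_k$, and $|r_{k+1}|\le\alpha_k$ otherwise. In both cases,

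$$\tfrac12\alpha_kr_k^2\le|r_k|^3-|r_{k+1}|^3+2\alpha_k^3.$$

Thus $\sum_k\alpha_kr_k^2<\infty$. By (10), $\theta_k$ converges, and so does $x_k$. □

### B.2 Pinned tails

From now on, the stepsizes are (2). Quantities without an index are evaluated at index $k$, and functions on $\Gamma$ are evaluated at $\theta_k$. We write $\Delta u_k=u_{k+2}-u_k$ for a two-step increment. Set

$$\delta=1-\frac{\alpha_{k+1}}{\alpha_k}=\frac pk+O(k^{-2}),\qquad T_\pm=T(\theta,\pm\alpha),\qquad S_\pm=S(\theta,\pm\alpha),\qquad\tau=|T_+|+|T_-|,$$

$$d_\pm=\delta+\tfrac12(1\pm\kappa\alpha)T_\pm^2,\qquad d=d_++d_-,\qquad\mu=\frac{2\delta}d,\qquad\nu=\frac{T_+T_-}d.$$

For large $k$,

$$d\asymp\delta+\tau^2,\qquad2\delta\le d\le2\delta+\tau^2,\qquad0<\mu\le1,\qquad|\nu|\lesssim1.\tag{11}$$

If $g$ has type $j$ and $p>1/(2j+2)$, then $\tau=O(\alpha^j)$ and $T_+-T_-=O(\alpha^{j+1})=o(\sqrt\delta)$. Consequently,

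$$d_\pm=\big(\tfrac12+o(1)\big)d.\tag{12}$$

Call the index $k$ *pinned* if $0<|r_k|\le\alpha_kd_k$. Define the corrected coordinate

$$\varphi=\theta+\lambda r,\qquad\lambda=\frac{T_++T_-}d.$$

At a pinned index, $|\varphi-\theta|\le\alpha\tau$. As in the method of averaging, the correction removes the dependence of the leading increment on the side of the next excursion.

**Lemma B.2 (Drift formula).** *Let $g$ have type $j$, and let $p>1/(2j+2)$. There is $K$ such that, at every pinned index $k\ge K$, we have $0<|r_{k+1}|\le\alpha_k$ and $|r_{k+2}|\le\alpha_{k+2}d_{k+2}$, and*

$$\Delta\varphi=\frac\alpha2\big[\nu(S_+-S_-)-\mu(T_+-T_-)\big]+O(R),\qquad R:=\alpha^{j+1}(\delta+\alpha\tau).\tag{13}$$

*In particular,*

$$\Delta\varphi=\alpha^{j+2}\big[\mu(\kappa b'-h')+\nu h'\big]+O(\alpha^{j+4}+\alpha^{j+1}\delta).\tag{14}$$

*Proof.* Put $\sigma=-\operatorname{sgn}r_k$ and $\epsilon=\delta+\alpha^{j+1}$. For $|r|\lesssim\alpha$, we have $T,\partial_\theta T=O(\alpha^j)$ and $\partial_rT=O(\alpha^{j-1})$.

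**Step 1: one excursion.** Since $T(\theta_k,r_k)=O(\alpha^jd)$, Lemma B.1 gives

$$\theta_{k+1}=\theta+O(\alpha^{j+1}d),\qquad r_{k+1}=r+\sigma\alpha+O(\alpha^{2j+1}d^2).$$

Thus $r_{k+1}$ has sign $\sigma$, and $|r_{k+1}|\le\alpha$ because the step crosses $\Gamma$. The value $\widetilde T=T(\theta_{k+1},r_{k+1})$ satisfies

$$\widetilde T=T_\sigma+O(\alpha^jd),\qquad\widetilde T^2=T_\sigma^2+O(\alpha^{2j}d)=O(d).$$

The second step has $a=-\sigma\alpha(1-\delta)$ and $r_{k+1}+a=O(\alpha d)$. Substituting in (8) and (9), and using $\alpha^{j+1}d+\alpha^2\tau^2\lesssim R$, we obtain

$$\Delta\theta=-\sigma\alpha T_\sigma+O(R),\qquad\Delta r=\sigma\alpha d_\sigma+O(\alpha d\epsilon).\tag{15}$$

**Step 2: variation of the coefficients.** We have $|\Delta\theta|\lesssim\alpha\tau+\delta$, $|\Delta\alpha|\lesssim\alpha\delta$ and $|\Delta\delta|\lesssim\delta^2$. Hence $|\Delta T_\pm|\lesssim\alpha^j(\alpha\tau+\delta)=R/\alpha$, and

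$$|\Delta d|\lesssim\delta^2+\tau R/\alpha+(R/\alpha)^2+\alpha\tau^2(\alpha\tau+\delta)\lesssim d\epsilon.$$

By (12) and (15), $|r_{k+2}|\le(\frac12+o(1))\alpha d\le\alpha_{k+2}d_{k+2}$. Since $\alpha\tau\epsilon\lesssim R$, we also have

$$|r_{k+2}\Delta\lambda|\lesssim\alpha d\,\frac{R/\alpha+\tau\epsilon}d\lesssim R,\qquad|\lambda|\,\alpha d\epsilon\lesssim R.$$

**Step 3: cancellation of the sign.** It follows that

$$\Delta\varphi=\Delta\theta+\lambda\Delta r+r_{k+2}\Delta\lambda=\sigma\alpha(\lambda d_\sigma-T_\sigma)+O(R).$$

For both values of $\sigma$,

$$\sigma(\lambda d_\sigma-T_\sigma)=\frac{T_-d_+-T_+d_-}d=\frac{\frac12T_+T_-(S_+-S_-)-\delta(T_+-T_-)}d.$$

This proves (13). Since $j$ is even, taking odd parts in (7) gives

$$S_+-S_-=2h'\alpha^{j+1}+O(\alpha^{j+3}),\qquad T_+-T_-=2(h'-\kappa b')\alpha^{j+1}+O(\alpha^{j+3}).$$

Together with $\alpha^{j+2}\tau\lesssim\alpha^{j+4}$, these yield (14). □

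**Lemma B.3 (Dichotomy).** *Let $p>1/6$, and let a bounded trajectory satisfy $0\ne r_k\to0$. Either the signs of $r_k$ eventually alternate, or all large indices of one parity are pinned.*

*Proof.* By (10), $\sum_k\beta_k=\infty$, so the sign changes infinitely often. If it does not eventually alternate, there are arbitrarily large $k$ with

$$\operatorname{sgn}r_{k-2}\ne\operatorname{sgn}r_{k-1}=\operatorname{sgn}r_k=:\sigma.$$

Then $\beta_{k-1}<|r_{k-1}|<\alpha_{k-2}$. Hence $r_{k-1}=\sigma\alpha(1+O(\delta+\alpha^4))$ and $\theta_{k-1}=\theta+O(\alpha^3)$. It follows that $T(\theta_{k-1},r_{k-1})=T_\sigma+o(\sqrt\delta)$. By (10) and (12),

$$|r_k|<\alpha_{k-2}-\beta_{k-1}=(1+o(1))\alpha d_\sigma\le\alpha d.$$

Thus $k$ is pinned, and Lemma B.2 with $j=2$ applies inductively. □

## C Convergence for $p>1/5$ and $p\ne1/4$

We prove Theorem 2.1 by contradiction. Suppose that a bounded trajectory does not converge. By Theorem 2.3(1), $\Omega$ lies in a uniform valley $\Gamma$ and contains an arc of it, and $0\ne r_k\to0$. Let $b,h$ be as in (3).

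We treat the two cases of Lemma B.3. In each case, indices and sums range over one parity class, whose accumulation set is still $\Omega$. We use the scale relations

$$\delta\lesssim\alpha\ \text{ and }\ k\alpha^4\to0\quad\text{if }1/4<p\le1,$$

$$\alpha^5=o(\delta)\ \text{ and }\ \delta=o(\alpha^4)\quad\text{if }1/5<p<1/4.$$

### C.1 Pinned tails

If $p>1/4$, then (14) gives $\Delta\varphi=O(\alpha^4)$. This is summable, so the trajectory converges. Assume that $1/5<p<1/4$. The remainder in (14) is then $O(\alpha^6)$, even if the functions on $\Gamma$ are evaluated at $\varphi$ instead of $\theta$.

**Case 1: $h$ is nonconstant.** If $b$ is constant, then $\tau^2=O(\alpha^6)=o(\delta)$. Thus $\mu\to1$, $\nu\to0$, and $\Delta\varphi=-\alpha^4(h'(\varphi)+o(1))$.

If $b$ is nonconstant, consider iterates near a point where $b'\ne0$. There $T_\pm\sim b'\alpha^2$ and $d\sim b'^2\alpha^4$. Thus $\mu\to0$, $\nu\to1$, and $\Delta\varphi=\alpha^4(h'(\varphi)+o(1))$.

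Take $V=h$ in the first situation and $V=-h$ in the second. Near every point of $\Gamma$ outside a discrete set, $V$ eventually decreases along the sequence $\gamma(\varphi_k)$. Lemma A.1 applies at all but countably many levels, so $h(\varphi_k)$ converges. Then $h$ is constant on an arc, and hence on $\Gamma$. This is a contradiction.

**Case 2: $h$ is constant.** With $G=\kappa b'$,

$$\Delta\varphi=\alpha^4\mu\,G(\varphi)+O(\alpha^6).\tag{16}$$

The errors are summable and $\Delta\varphi\to0$. An interval on which $G\ge0$ therefore cannot be traversed from right to left at arbitrarily late times. The symmetric statement holds for $G\le0$. Every interval contains a subinterval of one of these two kinds, so $\varphi_k$ has a limit in $[-\infty,\infty]$.

By assumption this limit is infinite. Reversing the parametrization if necessary, take it to be $+\infty$. Since the trajectory is bounded, $\Gamma$ is compact. Every arc is traversed from left to right infinitely often, so $G\ge0$ everywhere.

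Set $\zeta_k=\varphi_k+\alpha_k$, so that $\Delta\zeta=\Delta\varphi-(2+o(1))\alpha\delta=o(\alpha)$. The periodic function $b$ has a critical point. Hence there are arbitrarily large $k$ with $\zeta_k\le\bar\theta<\zeta_{k+2}$ for some zero $\bar\theta$ of $b'$.

At such an index, $|\varphi-\bar\theta|\le2\alpha$. Since $G\ge0$ and $G(\bar\theta)=0$, we have $G(\varphi)=O(\alpha^2)$. Now (16) gives

$$\Delta\zeta\le C\alpha^6-\alpha\delta<0,$$

because $\alpha^5=o(\delta)$. This contradicts $\zeta_k<\zeta_{k+2}$.

### C.2 Alternating tails

Take the parity class on which $r_k>0$, and set $w=r-\alpha/2$. Every step crosses $\Gamma$, so $|w|\le\alpha/2$.

**Lemma C.1.** *Along an alternating tail,*

$$\Delta\theta=-\alpha^2\big(2b'w+\tfrac14h'\alpha^2\big)+O(\alpha^2w^2+\alpha^6+\alpha^3\delta),\tag{17}$$

$$\Delta w=-b'\big(w^2+\tfrac14\alpha^2\big)\Delta\theta+O(\alpha^3|\Delta\theta|+\alpha^5\delta+\alpha\delta^2).\tag{18}$$

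*Proof.* Put $\rho=w-\alpha/2$ and $H(u,v)=T(\theta,u)/(1+\kappa v)$. Lemma B.1 gives $\theta_{k+1}=\theta+O(\alpha^3)$ and $r_{k+1}=\rho+O(\alpha^5)$. Applying (8) to both steps,

$$\Delta\theta=-\alpha\big[H(r,\rho)-H(\rho,r)\big]+O(\alpha^6+\alpha^3\delta).$$

By (7), for $|u|,|v|\le\alpha$,

$$H(u,v)=b'u^2+h'u^3-\kappa b'u^2(u+v)+H_4(u,v)+O(\alpha^5),$$

where $H_4$ is a quartic form. We have $r+\rho=2w$, $r^2-\rho^2=2w\alpha$ and $r^3-\rho^3=3w^2\alpha+\alpha^3/4$. The form $H_4(r,\rho)-H_4(\rho,r)$ is divisible by $r^2-\rho^2$, so it is $O(\alpha^3|w|)$. Since $\alpha^4|w|\le\alpha^2w^2+\alpha^6$, this proves (17).

For (18), let $\tilde x=x_{k+1}+\alpha N(x_{k+1})$. The vector $\tilde x-x_k=\alpha(N(x_{k+1})-N(x_k))$ is orthogonal to

$$N(x_k)+N(x_{k+1})=\big(2+O(\alpha^4)\big)n+\Big(2b'\big(w^2+\tfrac14\alpha^2\big)+O(\alpha^3)\Big)t.$$

Hence $\tilde x-x_k=v(t-\chi n)$, with $v=O(\alpha^3)$ and $\chi=b'(w^2+\alpha^2/4)+O(\alpha^3)$. Passing from $x_k$ to $\tilde x$ changes $\theta$ by $v(1+O(\alpha))$ and changes $r$ by $-\chi v+O(v^2)$.

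Next, $x_{k+2}=\tilde x-\alpha\delta N(x_{k+1})$. Along this segment, $N(x_{k+1})$ makes an angle $O(\alpha^2)$ with $\nabla r$. So $\theta$ changes by a further $O(\alpha^3\delta)$, and $r$ changes by $-\alpha\delta+O(\alpha^5\delta)$. Eliminating $v$ and using $\Delta\alpha=-2\alpha\delta+O(\alpha\delta^2)$ gives (18). □

Put $m_k=\sup_{i\ge k}|w_i|$. If $p>1/4$, the lemma gives

$$|\Delta\theta|\lesssim\alpha^2|w|+\alpha^4,\qquad|\Delta w|\lesssim\alpha^4|w|+\alpha^6+\alpha\delta^2.$$

Since $w_k\to0$, summing the second bound over tails yields $m_k\lesssim k\alpha^4m_k+k\alpha^6+\alpha/k$. Thus $m_k\lesssim\alpha^2$ and $\Delta\theta=O(\alpha^4)$, so the trajectory converges. It remains to treat $1/5<p<1/4$.

**Step 1: the offset is $O(\alpha^2)$.** Equation (17) gives

$$-2b'w=\frac{\Delta\theta}{\alpha^2}+\frac{h'\alpha^2}4+O(w^2+\alpha^4).$$

Combining this with (18) and $\Delta(w^2)\ge2w\Delta w$, we get

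$$\Delta(w^2)\ge\tfrac14(\Delta\theta)^2+\tfrac1{16}\alpha^4h'\Delta\theta-C(\alpha^3|w|+\alpha^6)|\Delta\theta|-C\alpha^9|w|.$$

Since $\Delta h=h'\Delta\theta+O((\Delta\theta)^2)$, Young's inequality gives

$$\Delta(w^2)-\tfrac1{16}\alpha^4\Delta h\ge\tfrac18(\Delta\theta)^2-C\alpha^6(w^2+\alpha^6).\tag{19}$$

Summation by parts shows that $\sum_{i\ge k}\alpha_i^4\Delta h_i=O(\alpha_k^4)$. Summing (19) over tails therefore yields $m_k^2\lesssim\alpha^4+k\alpha^6m_k^2+k\alpha^{12}$. As $k\alpha^6\to0$, we conclude that $w=O(\alpha^2)$ and $\Delta\theta=O(\alpha^4)$.

**Step 2: a Lyapunov function.** Define the bounded sequences

$$W=4w/\alpha^2,\qquad E=h(\theta)-W^2.$$

Equation (18) gives

$$\Delta(W+b)=O(\alpha|\Delta\theta|+\delta|W|+\alpha^7).\tag{20}$$

In particular, $\Delta W=O(\alpha^4)$, so $W_{k+2}^2\ge W^2/2-C\alpha^8$. We also have

$$16\alpha^{-4}\Delta(w^2)=\Delta(W^2)-(8+o(1))\,\delta W_{k+2}^2.$$

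Multiplying (19) by $16\alpha^{-4}$ and using $\alpha^6=o(\delta)$, we obtain

$$-\Delta E\ge\alpha^{-4}(\Delta\theta)^2+\delta W^2-C\alpha^8.$$

Thus $E_k$ has a limit $E_\infty$. With $\psi=h-E_\infty$, we have $\psi(\theta_k)-W_k^2\to0$ and

$$\sum_{i\ge k}\big(\alpha_i^{-4}(\Delta\theta_i)^2+\delta_iW_i^2\big)\le\psi(\theta_k)-W_k^2+Ck\alpha_k^8.\tag{21}$$

If $\psi\equiv0$, then (21) and the Cauchy–Schwarz inequality give $\sum_{k\le i<2k}|\Delta\theta_i|\lesssim k\alpha_k^6$. These bounds are summable over dyadic $k$, so $\theta_k$ converges. We may therefore assume that $\psi\not\equiv0$.

**Step 3: repeated traversals determine $\psi$.** The function $\psi$ is nonnegative on $\Omega$ and has isolated zeros. Since $\theta_k$ does not converge, there is a nondegenerate compact arc $I$, on which $\psi>0$, that is traversed at arbitrarily late times.

During a late traversal, $W=\pm\sqrt\psi+o(1)$. The sign is fixed throughout the traversal because $\Delta W\to0$. In particular, $|W|$ is bounded below, so the right side of (20) is

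$$O\big(\alpha^{-4}(\Delta\theta)^2+\delta W^2+\alpha^6\big).$$

By (21), the variation of $W+b$ over a traversal tends to zero. Pass to a subsequence of traversals with a common sign. In the limit, $b\pm\sqrt\psi$ equals a constant $b_0$ on $I$. By analyticity,

$$\psi=B^2\ \text{ on }\Gamma,\qquad B:=b-b_0.$$

**Step 4: convergence.** Now $h'=2Bb'$, and (17) reads $\Delta\theta=-\frac12\alpha^4b'(W+B)+O(\alpha^6)$. Therefore

$$\Delta\psi=-\tfrac12\alpha^4b'^2\big[(W+B)^2+B^2-W^2\big]+O(\alpha^6).$$

By (21), $B^2-W^2\ge-Ck\alpha^8$. Hence $\Delta\psi\le C\alpha^6$, and the bounded sequence $\psi(\theta_k)$ converges. Thus $\psi$ is constant on $\Omega$, and so on $\Gamma$.

It follows that $h$ and $b$ are constant, and (17) gives $\Delta\theta=O(\alpha^6)$. The trajectory converges, and this last contradiction proves Theorem 2.1. □

## D Analytic counterexamples in the plane

### D.1 A global objective and its initial iterates

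For $x=(x^{(1)},x^{(2)})$, set

$$X=x^{(1)},\qquad Y=x^{(2)}-4X^2,\qquad q=X^2+Y^2-1,\qquad\Gamma=\{q=0\}.$$

The polynomial $q$ is coercive, and its only critical point is the origin. Orient $\Gamma$ by the parametrization $(X,Y)=(\cos u,\sin u)$, and take $n=\nabla q/\|\nabla q\|$. A direct computation gives

$$\kappa\,(d\theta/du)^3=1-8\sin^3u=(1-2\sin u)(1+2\sin u+4\sin^2u).\tag{22}$$

**Lemma D.1.** *Let $a_2,\dots,a_J$ be polynomials. There is a coercive real-analytic semialgebraic $g:\mathbb R^2\to\mathbb R$ such that $\operatorname{sgn}g=\operatorname{sgn}q$, the gradient $\nabla g$ does not vanish on $\{q\ge0\}$, and*

$$g=r+\sum_{i=2}^Ja_i(\gamma(\theta))\,r^i+O(r^{J+1})\quad\text{near }\Gamma.$$

*Proof.* Let $\omega=(\|\nabla q\|^2+q^2)^{1/2}>0$, and let $\mathcal A$ be the algebra generated by the polynomials and $1/\omega$. Its elements are analytic and semialgebraic, and it is closed under partial differentiation.

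Since $n=\nabla q/\omega$ on $\Gamma$, each Taylor coefficient in $r$ of an element of $\mathcal A$ is the restriction to $\Gamma$ of an element of $\mathcal A$. Start from $q/\omega=r+O(r^2)$. For $i=2,\dots,J$ in turn, correct the coefficient of $r^i$ by adding an element of $(q/\omega)^i\mathcal A$. This gives $g_0\in\mathcal A$ with the required expansion.

For some $\eta>0$, we have $\operatorname{sgn}g_0=\operatorname{sgn}q$ and $\langle\nabla g_0,\nabla q\rangle>0$ on $\{|q|\le\eta\}$. On $\{q\ge\eta\}$, the norm $\|\nabla q\|$ is bounded away from zero, and $|g_0|+\|\nabla g_0\|\lesssim q^{Q-1}$ for some odd $Q>J$. The set $\{q\le-\eta\}$ is compact.

For large $L$, the function $g=g_0+Lq^Q$ is therefore coercive, has the sign of $q$, and satisfies $\langle\nabla g,\nabla q\rangle>0$ on $\{q\ge0\}$. □

For such $g$, the objective $f=g^2$ has the uniform valley $\Gamma$ as its zero set, and $\nabla^2f=2nn^\top$ there.

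**Lemma D.2.** *Let $g$ from Lemma D.1 have type $j$, and let $p>1/(2j+2)$. Suppose that $\varphi_k\to+\infty$ along every tail whose indices of one parity are all pinned. Then $f=g^2$ satisfies the conclusion of Theorem 2.2.*

*Proof.* Take $K$ large, and let $U=\{0<r<\alpha_K\delta_K\}$. If $x_K\in U$, then $K$ is pinned by (11). By Lemma B.2, every second index remains pinned, and $|r_k|\le\alpha_K$, unless an iterate lands on $\Gamma$.

For $k\ge K$, the maps $x\mapsto x\pm\alpha_kN(x)$ are local diffeomorphisms on a fixed tube around $\Gamma$. The points of $U$ whose trajectories land on $\Gamma$ therefore form a null set. Let $U'$ be its complement in $U$. For $x_K\in U'$, we have $r_k\to0$, and $\theta_k\to\infty$ with vanishing increments. Hence $\Omega=\Gamma$.

We now extend these trajectories back to index zero. Given $y$ with $g(y)>0$ and any $\alpha>0$, let $x$ maximize $g$ over the closed disc of radius $\alpha$ around $y$. Then $g(x)>0$, so $\nabla g(x)\ne0$. Thus $x$ lies on the boundary circle, and $\nabla f(x)$ is a positive multiple of $x-y$. The NGD step of length $\alpha$ from $x$ ends at $y$.

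Consider the open set of initial points for which $x_0,\dots,x_K\in\{g>0\}$. On this set the map $x_0\mapsto x_K$ is $C^1$, and its image contains $U$ by the previous paragraph. A $C^1$ map sends null sets to null sets, so the preimage of $U'$ has positive measure. □

### D.2 The exponents $p=1/4$ and $p\le1/6$

By (5), choose an even $j$ with $1/(2j)\le p\le1/(j+2)$. Then $\alpha^{2j}\lesssim\delta\lesssim\alpha^{j+2}$.

Since $\kappa$ is nonconstant, the function $b_0=-\kappa'$ satisfies $\oint\kappa b_0'\,d\theta=\oint\kappa'^2\,d\theta>0$. Let $h_0$ be a periodic primitive of the difference between $\kappa b_0'$ and its mean. Then $\kappa b_0'-h_0'$ is a positive constant. Approximating in $C^1(\Gamma)$ and rescaling, we find polynomials $b_1,h_1$ with

$$\kappa b_1'-h_1'\ge1\quad\text{on }\Gamma.$$

Set $b=\varepsilon b_1$ and $h=\varepsilon h_1$, where $\varepsilon>0$. Use Lemma D.1 to realize the expansion (3) if $j=2$, or the expansion $r+br^j+hr^{j+1}+O(r^{j+2})$ if $j\ge4$. The resulting $g$ has type $j$.

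We have $\tau^2\le(C\varepsilon^2+o(1))\delta$, with $C$ independent of $\varepsilon$. By (11), both $1-\mu$ and $|\nu|$ are at most $\tau^2/\delta$. For a fixed small $\varepsilon$, formula (14) therefore gives

$$\Delta\varphi\ge\tfrac12\varepsilon\alpha^{j+2}$$

at all large pinned indices. Since $p(j+2)\le1$, we get $\varphi_k\to\infty$, and Lemma D.2 applies.

### D.3 The exponents $1/6<p\le1/5$

Here $\alpha^6=o(\delta)$ and $\delta\lesssim\alpha^5$. Let $b=XY+4X-\frac43X^3$. On $\Gamma$,

$$\frac{db}{du}=\cos2u-4\sin^3u=(1-2\sin u)(1+2\sin u+2\sin^2u).$$

The last factor is positive, as is the last factor in (22). Thus $\kappa b'\ge c_1b'^2$ for some $c_1>0$. The function $b'$ has exactly two zeros, at $u=\pi/6$ and $u=5\pi/6$. Both are simple, and $X'<0$ at both.

For $M\ge1$, use Lemma D.1 to realize

$$g=\frac r{1-br}+MXr^5+O(r^6).$$

By (6), $S=b'r^2+MX'r^5+O(r^6)$. Below, the positive constants $c_1,c_2,\dots$ are independent of $M$. Implied constants, and the index beyond which the estimates hold, may depend on $M$.

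**Step 1: a lower bound for the drift.** We have $\tau\le(2+o(1))\alpha^2|b'|+O(\alpha^5)$ and

$$S_+-S_-=O(\alpha^5),\qquad T_+-T_-=-\frac{2\kappa b'\alpha^3}{1-\kappa^2\alpha^2}+2MX'\alpha^5+O(\alpha^6).$$

By (11), $1/\mu\le1+\tau^2/\delta$ and $|\nu|/\mu\le\tau^2/\delta$. Dividing (13) by $\mu$ gives

$$\frac{\Delta\varphi}\mu=\frac{\alpha^4\kappa b'}{1-\kappa^2\alpha^2}-MX'\alpha^6+O\Big(\alpha^7+\alpha^6|b'|+\frac{\alpha^6\tau^2}\delta\Big).\tag{23}$$

Set $P=\alpha^4b'^2+M\alpha^6$. Then $\alpha^5|b'|\le P$, and $\tau^2\le5P$ for large $k$. The remainder in (23) is therefore $o(P)$.

On a fixed neighborhood of the zeros of $b'$, the function $-X'$ is bounded below by a positive constant. Outside this neighborhood, $M\alpha^6=o(\alpha^4b'^2)$. Hence $\Delta\varphi\ge c_2\mu P$ for large $k$.

By (11), $\mu P\ge2\delta P/(2\delta+5P)\ge\frac27\min\{\delta,P\}$. Since $\varphi-\theta=O(\alpha^3)$, we conclude that

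$$\Delta\varphi\ge c_3\min\Big\{\frac1k,\ \alpha^4b'(\varphi)^2+M\alpha^6\Big\}.\tag{24}$$

**Step 2: the trajectory does not stall.** By (24), $\varphi_k$ is eventually increasing along a pinned tail. Suppose that it has a finite limit $\varphi_*$. Then $b'(\varphi_*)=0$, since otherwise $\Delta\varphi\ge c_3/k$ for large $k$.

Put $e_k=\varphi_*-\varphi_k>0$. The zero is simple and $\alpha^5\gtrsim1/k$, so

$$\alpha^4b'(\varphi)^2+M\alpha^6\ge2\sqrt M\alpha^5|b'(\varphi)|\ge c_4\sqrt M\,\frac{e_k}k.$$

As $e_k\to0$, inequality (24) gives $e_{k+2}\le(1-c_5\sqrt M/k)e_k$ for large $k$. Thus $e_k=O(k^{-c_5\sqrt M/2})$. On the other hand, (24) also gives

$$e_k\ge\Delta\varphi\ge c_3\alpha^6\gtrsim k^{-6/5}.$$

These bounds are incompatible once $c_5\sqrt M>12/5$. For such $M$, we have $\varphi_k\to\infty$, and Lemma D.2 completes the proof of Theorem 2.2. □

### D.4 Optimality of cube summability

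Let $f(u,v)=(v+uv^2)^2$, and consider the region $|u|\le2$, $0<|v|\le1/8$. A suitable stepsize $\alpha\asymp|v^+-v|$ moves $v$ to any prescribed value $v^+$ of the opposite sign, and then

$$u^+-u=\frac{(v^+-v)\,v^2}{1+2uv}.$$

Let $\eta_i=(i+i_0)^{-1/3}$, with $i_0$ large. Prescribe $v_{2i}=\eta_i$ and $v_{2i+1}=-a_i\eta_i$, where $a_i\in\{2,1/2\}$. Then

$$u_{2i+2}-u_{2i}=(1+a_i)(a_i^2-1)\eta_i^3+O(\eta_i^4).$$

Start at $u_0=0$. Use $a_i=2$ until $u_{2i}>1$, then use $a_i=1/2$ until $u_{2i}<-1$, and repeat. Each phase ends because $\sum_i\eta_i^3=\infty$. The trajectory stays in the stated region, does not converge, and has $\alpha_k\asymp(k+1)^{-1/3}$. This proves Remark 2.4. □
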